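# Recommendation aided Online Matching: Exact Competitive Ratios for Multi-channel Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a platform whose items have limited capacities and whose requests come through two channels. Some users respond to recommendations, and the others go straight to an item of their own choice. Manshadi, Rodilitz, Saban and Suresh introduced this online matching problem and bounded its competitive ratio in terms of the fraction $\beta$ of the capacity that the second channel can fill. Their bounds leave a gap when acceptance probabilities differ across items. We close this gap for large capacities. When $\beta$ is known, an index rule tuned to $\beta$ attains their upper bound for arbitrary acceptance probabilities. We then let $\beta$ be unknown. For every bound $\sigma$ on the ratio between a user's positive acceptance probabilities, we find the exact competitive ratio of their Adaptive Capacity algorithm. We also prove that no algorithm that keeps the classical guarantee $1-1/e$ does better at any $\beta$. In particular, one algorithm can be optimal for all $\beta$ if and only if $\sigma=1$.

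## I. Introduction

Volunteering sites, retailers and content providers use recommendations to send demand where it can be served. They control only part of that demand, since many users arrive through a direct link or ignore the advice. If capacities are limited, a successful recommendation may merely take a place that such a user would have filled later.

Pavamana and Singh [1] study two-channel demand in a caching problem, and two of their ideas have analogues here. First, they split the requests by channel and cancel the channel that contributes equally to the algorithm and to the benchmark. Second, they put the relative weight of the channels into the index by which contents are ranked.

We study such demand in online matching with multi-channel traffic [2]. The roles of the channels are exchanged there. In caching the recommended requests cancel, whereas in matching the unrecommended ones do. The index is an inventory discount instead of a confidence bound, and tuning it to the weight of the unrecommended channel turns out to be optimal.

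The platform may not know this weight. It cannot learn it either, because the unrecommended users may all come last. We therefore treat known and unknown weights separately.

### A. Related Works

With one channel, the optimal ratio is $1-1/e$ for online matching [3], and for $b$-matching [4] and AdWords [5] with large capacities. Primal-dual proofs appear in [6]. Random acceptances are studied in [7], [8], and [8] analyses general inventory discounts.

The closest work is that of Manshadi, Rodilitz, Saban and Suresh [2]. They prove that no online algorithm beats the curve $\Gamma_1(\beta)$ in (3) below. They also propose Adaptive Capacity (AC) and give a guarantee that depends on $\beta$ and $\sigma$. This guarantee meets the upper bound in some regimes, but for unrestricted probabilities it reduces to $\max\{\beta,1-1/e\}$. At $\beta=1-1/e$ the two bounds are $0.632$ and $0.710$. To our knowledge, the optimal ratio and the exact ratio of AC have remained open in general.

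Tradeoffs between a worst-case guarantee and performance on favourable inputs are studied in [9], [10]. In particular, [9] shows that unequal bids prevent simultaneous optimality for adversarial and random orders. Constraining an algorithm by the threat of a worst-case continuation is a familiar device in this literature, and we use it too.

**Our Contributions.** We show that $\Gamma_1(\beta)$ is attainable for arbitrary acceptance probabilities when $\beta$ is known. We determine the ratio of AC for every $\beta$ and $\sigma$. Our main technical result is that, at every $\beta$, AC is best among all algorithms that are optimal with one channel, including randomized ones. The upper bound $\Gamma_1$ is due to [2], and we reprove it for completeness. We claim no novelty for the performance of AC at the endpoints $\sigma=1$ and $\sigma=\infty$.

*Organisation of the paper.* Section II gives the model. Sections III and IV treat known and unknown $\beta$. Section V evaluates the ratios, and Section VI concludes. The proofs are in the Appendix.

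## II. System Model and Matching Problem

We use the model of [2]. There are $N$ items, and item $i$ has a known integer capacity $c_i$. A sequence of $T$ users is fixed in advance and revealed one user at a time. There are two kinds of users, called external and internal in [2].

- An *organic* user has a target item and requests it with some probability, whatever the platform does.
- A *steerable* user $t$ reveals acceptance probabilities $w_{ti}\in[0,1]$. The platform recommends at most one item $j$, which the user requests with probability $w_{tj}$. We call this a *steered* request.

Users respond independently, and the platform observes each request and its channel. A request is *served* if its item has capacity left. The reward is the number of served requests.

Let $O_i$ be the number of organic requests for $i$, and let $q_i=\min\{1,O_i/c_i\}$. Define

$$\mathrm{ORG}=\sum_i c_i\,\mathbb E q_i,\qquad \beta=\frac{\mathrm{ORG}}{\sum_i c_i}.\tag{1}$$

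We call $\beta$ the *organic fraction*. An instance has *spread* at most $\sigma\in[1,\infty]$ if $w_{tj}\le\sigma w_{ti}$ whenever $w_{ti}>0$.

### A. Online Matching Problem

Let $\mathrm{ALG}$ be the expected reward of an online algorithm $A$, which may be randomized. Let $\mathrm{OPT}$ be the best expected reward of a policy that knows the sequence but not the future responses. The competitive ratio for large capacities is

$$\rho_A(\beta,\sigma)=\lim_{c\to\infty}\ \inf\frac{\mathrm{ALG}}{\mathrm{OPT}}.\tag{2}$$

The infimum is over instances with $\mathrm{OPT}>0$, all capacities at least $c$, organic fraction $\beta$, and spread at most $\sigma$. We write $\gamma=1-1/e$ and

$$\Gamma_1(\beta)=\begin{cases}\gamma,&\beta\le 1/e,\\ 1+\beta\ln\beta,&\beta>1/e.\end{cases}\tag{3}$$

## III. Algorithm Design

Let $I_i(t)$ and $E_i(t)$ count the steered and organic requests served by item $i$ up to time $t$. Following [2], define the *fill level*

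$$f_i(t)=\frac{I_i(t)}{c_i-E_i(t)},\tag{4}$$

with $f_i(t)=1$ once the item is full. It is nondecreasing in $t$. For a parameter $b\in[1/e,1]$, we use the discount

$$\psi_b(x)=(1-be^x)^+.\tag{5}$$

> **Algorithm 1: Index rule with parameter $b$**
>
> 1. Set $f_i(0)=0$ for all $i$.
> 2. For $t=1,\dots,T$:
>    - If user $t$ is steerable, recommend an item that maximizes $w_{ti}\,\psi_b(f_i(t-1))$, breaking ties arbitrarily.
>    - Observe the response and update the fill levels by (4).

**Remark 1.** For $b=1/e$, Algorithm 1 is AC. For larger $b$, an item loses all priority at level $\ln(1/b)<1$. This limits the effort spent on an item that organic users may fill later.

The following lemma removes the organic channel from both rewards. It plays the part of [1, Lemma 1].

**Lemma 1.** *Every algorithm satisfies*
$$\mathrm{ALG}-\mathrm{ORG}=\mathbb E\sum_i c_i(1-q_i)f_i(T).$$
*Moreover, there are deterministic numbers $o_i\in[0,1-\mathbb Eq_i]$ and $y_{ti}\ge0$, with $\sum_i y_{ti}\le1$, such that*
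$$\mathrm{OPT}-\mathrm{ORG}=\sum_i c_io_i,\qquad c_io_i\le\sum_t y_{ti}w_{ti}.$$

*Proof.* See Appendix A.

**Theorem 1.** *For all $\beta$ and $\sigma$, Algorithm 1 satisfies*
$$\rho(\beta,\sigma)\ge 1-b+\beta(1+\ln b).\tag{6}$$
*With $b=\max\{\beta,1/e\}$, its ratio is $\Gamma_1(\beta)$. No online algorithm has a larger ratio.*

*Proof.* See Appendix B.

**Remark 2.** The right side of (6) is the tangent to $\Gamma_1$ at $b$. Thus (6) also bounds the cost of tuning the algorithm to a wrong value of $\beta$.

## IV. Unknown Organic Fraction $\beta$

Call an algorithm *safe for spread $\sigma$* if $\rho_A(0,\sigma)\ge\gamma$, that is, if it is optimal when no organic users come. We ask how much a safe algorithm can gain when they do come.

Write $\psi=\psi_{1/e}$. For $x\in[0,1)$, define $x^-\in[0,x]$ by

$$\psi(x^-)=\min\{\gamma,\ \sigma\psi(x)\}.\tag{7}$$

When AC recommends an item at level $x$ with a positive index, every item acceptable to that user has level at least $x^-$. Let $Q$ solve

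$$Q(x)=1+\int_0^x\frac{\psi(s)}{\psi(s^-)}\,Q(s^-)\,ds,\qquad 0\le x\le1.\tag{8}$$

Since $s^-\le s$ and the kernel lies in $(0,1]$, Picard iteration gives a unique continuous solution, which is strictly increasing. Let $\xi$ be the largest $x\in[0,1]$ with $\beta Q(x)\le1$, and set

$$\Gamma_\sigma(\beta)=\gamma+\beta\int_\xi^1\psi(s)\,ds.\tag{9}$$

For $\sigma=1$ we have $Q(x)=e^x$, and (9) agrees with (3).

**Theorem 2.** *Let $\sigma\in[1,\infty]$ and $\beta\in[0,1]$.*

*(a) AC, which uses neither $\beta$ nor $\sigma$, has ratio exactly $\Gamma_\sigma(\beta)$.*

*(b) Every algorithm $A$ that is safe for spread $\sigma$ has $\rho_A(\beta,\sigma)\le\Gamma_\sigma(\beta)$.*

*Proof.* See Appendix C.

**Remark 3.** Let $\sigma>1$. Then $s^-<s$ on $(0,1)$, and $Q/\psi$ is strictly increasing, so $Q'<Q$ there. Hence $Q(x)<e^x$ for $x>0$. For $1/e<\beta<1$ this gives $\xi>\ln(1/\beta)$, and so $\Gamma_\sigma(\beta)<\Gamma_1(\beta)$. An algorithm that is optimal for every $\beta$ must be safe. Such an algorithm therefore exists only when $\sigma=1$.

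**Remark 4.** For $\sigma=\infty$ we have $s^-=0$, and (9) gives $\Gamma_\infty(\beta)=\max\{\beta,\gamma\}$. Both bounds of [2] are thus exact for unrestricted probabilities. The upper one is the answer for known $\beta$, and the lower one is the answer for safe algorithms.

**Remark 5.** The idea behind (b) is as follows. A safe algorithm has no margin on a worst-case instance, so it must decline a slightly inferior side offer, which we call a decoy. The adversary then reopens items that it appeared to have abandoned, and the benchmark spends the earlier users on the decoys. This gives the algorithm a small margin. The next decoys are inferior by much more than that margin, so the algorithm must decline them too. Finally, organic users request the items that the algorithm has been filling.

## V. Numerical Results

The table evaluates (3) and (9) to three decimals. The entries for $\sigma=2$ use quadrature of (8).

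| | $\beta=0.5$ | $0.6$ | $0.65$ | $0.7$ | $0.8$ |
|---|---|---|---|---|---|
| Known $\beta$, any $\sigma$ | 0.653 | 0.694 | 0.720 | 0.750 | 0.821 |
| Best safe algorithm, $\sigma=2$ | 0.632 | 0.635 | 0.655 | 0.700 | 0.800 |
| Best safe algorithm, $\sigma=\infty$ | 0.632 | 0.632 | 0.650 | 0.700 | 0.800 |

*a) Value of knowing $\beta$:* For $\sigma=\infty$, the gain is largest at $\beta=\gamma$, where it is about $0.078$.

*b) Effect of the spread:* A spread of two already brings safe algorithms close to their worst case. For $\beta\ge0.676$, their guarantee is just $\beta$, which is also attained by recommending nothing.

## VI. Conclusion and Future Work

We determined the optimal competitive ratio for matching with multi-channel traffic and large capacities, both for known $\beta$ (Theorem 1) and among safe algorithms (Theorem 2). Two questions remain. One is the full tradeoff for algorithms that accept a ratio below $1-1/e$ at $\beta=0$, where (6) gives one achievable family. The other is the exact ratio for small capacities.

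## Appendix

Let $\Psi(x)=\int_0^x\psi$. Both $\psi$ and $\Psi$ are 1-Lipschitz, $\Psi(1)=1/e$, and

$$\min\{1,x\}=\gamma+\Psi(x)-\psi(x)\qquad(x\ge0).\tag{10}$$

If $Z$ is a sum of independent Bernoulli variables with mean at least $c$, then

$$\mathbb E\min\{c,Z\}\ge c-\sqrt c.\tag{11}$$

To see this, thin the variables so that the mean is $c$. The standard deviation is then at most $\sqrt c$.

### A. Proof of Lemma 1

If item $i$ is not full at time $T$, it has served $c_iq_i$ organic requests and $c_i(1-q_i)f_i(T)$ steered ones. If it is full, then $f_i(T)=1$, and these two expressions still add up to the number served. This proves the first identity.

Let $Y_i$ count the steered requests for $i$ under the benchmark, and let $y_{ti}$ be the probability that it recommends $i$ to user $t$. Then $\mathbb EY_i=\sum_t y_{ti}w_{ti}$. Define
$$c_io_i=\mathbb E\big[\min\{c_i,O_i+Y_i\}-c_iq_i\big].$$
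The bracket lies between $0$ and $\min\{Y_i,\,c_i(1-q_i)\}$, which gives the remaining claims. ∎

### B. Proof of Theorem 1

The guarantees in both theorems rest on the next lemma, which is proved in Appendix D.

**Lemma 2.** *Let $u,\varphi:[0,1]\to[0,1]$ be nonincreasing and vanish at $1$, and let $U(x)=\int_0^xu$. Suppose that*
$$x-U(x)+\varphi(x)\ge a\quad\text{for all }x\in[0,1].\tag{12}$$
*Suppose also that, on instances of spread at most $\sigma$, the item $j$ recommended to each steerable user $t$ satisfies*
$$w_{tj}\,u(f_j(t-1))\ge w_{ti}\,\varphi(f_i(t-1))\quad\text{for all }i.\tag{13}$$
*Then $\rho(\beta,\sigma)\ge(1-\beta)a+\beta(1-U(1))$ for $\beta>0$. The same holds for $\beta=0$ if $u$ is Lipschitz.*

**Guarantee.** Take $u=\varphi=\psi_b$, so that (13) is the rule of Algorithm 1. The left side of (12) equals $1-b$ up to $x=\ln(1/b)$ and increases afterwards. Also $U(1)=\ln(1/b)-1+b$. Lemma 2 with $a=1-b$ gives (6).

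**Conventions for hard instances.** Fix an algorithm, and give all $N$ items capacity $c$.

- A *batch* consists of $c$ identical steerable users. Acceptance probabilities that we do not mention are zero.
- The *load* $x_i$ after a sequence is the expected number of steered requests for $i$, divided by $c$.
- A sequence *covers* a set $R$ if its users can be assigned fractionally so that every item of $R$ gets at least $c$ expected requests.

Loads are deterministic functions of the sequence so far. Choosing each batch from the current loads therefore produces a fixed instance, even if the algorithm is randomized. By (11), a sequence that covers $R$ has $\mathrm{OPT}\ge(c-\sqrt c)|R|$.

Suppose that a sequence of steerable users covers $R$, and that $S$ is disjoint from $R$ with $|S|\ge\beta N$. We *complete it on $S$* as follows. For each item of $S$, append a batch that accepts only that item, with probability one. Then append organic users aimed at $S$, at most $c$ per item, whose request probabilities sum to $\beta Nc$. The result has organic fraction exactly $\beta$, and

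$$\mathrm{ALG}\le c\Big(|S|+\sum_{i\notin S}x_i\Big),\qquad \mathrm{OPT}\ge(c-\sqrt c)(|R|+|S|).\tag{14}$$

**Upper bound** (due to [2]). Let $\hat\beta=\max\{\beta,1/e\}$ and $n=\lceil\hat\beta N\rceil$. Initially all items are open. While $k>n$ items are open, present a batch that accepts each of them with probability one, and then close an open item of least load. These batches cover the closed items.

Closing one of $k$ items removes at most a fraction $1/k$ of the open load. If the batch presented to $k$ items adds load $g_k\le1$, the final open load is thus at least $\sum_k g_kn/k$. The closed items have total load at most $\sum_{k=n+1}^N(1-n/k)$.

Complete the sequence on the $n$ open items. By (14), the ratio is at most $1+\hat\beta\ln\hat\beta+o(1)$ as $N,c\to\infty$. This instance has spread one. ∎

### C. Proof of Theorem 2

Let $G=Q/\psi$, which is continuous and strictly increasing on $[0,1)$. By (8), $Q'(x)=\psi(x)G(x^-)$.

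**Guarantee for AC.** If $\xi=1$, then $\Gamma_\sigma(\beta)=\gamma$, and (6) with $b=1/e$ suffices. In particular, AC is safe.

Otherwise $\beta Q(\xi)=1$. Put $\kappa=1/G(\xi^-)$ and
$$\theta(x)=(1-\kappa G(x))^+,\qquad \varphi(x)=\psi(x)\theta(x),\qquad u(x)=\psi(x)\theta(x^-),$$
with $\varphi(1)=u(1)=0$. These functions are nonincreasing.

To check (13), we may assume that its right side is positive. The rule of AC gives $w_{tj}\psi(f_j)\ge w_{ti}\psi(f_i)>0$. Since $w_{tj}\le\sigma w_{ti}$, we get $\psi(f_i)\le\sigma\psi(f_j)$, that is, $f_i\ge f_j^-$. Hence $\theta(f_j^-)\ge\theta(f_i)$, and (13) follows.

We have $u=\psi-\kappa Q'$ on $[0,\xi]$ and $u=\varphi=0$ on $[\xi,1]$. Also $\varphi\ge\psi-\kappa Q$. For $x\le\xi$, identity (10) gives
$$x-U(x)+\varphi(x)\ge x-\Psi(x)+\kappa(Q(x)-1)+\psi(x)-\kappa Q(x)=\gamma-\kappa.$$
The left side increases beyond $\xi$, so (12) holds with $a=\gamma-\kappa$. By Lemma 2, the ratio is at least
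$$(1-\beta)(\gamma-\kappa)+\beta\Big(1-\Psi(\xi)+\kappa\Big(\frac1\beta-1\Big)\Big)=\gamma+\beta\Big(\frac1e-\Psi(\xi)\Big)=\Gamma_\sigma(\beta).$$
Equality in (a) will follow from (b).

**Upper bound for safe algorithms.** Theorem 1 handles $\sigma=1$, and $\beta=1$ is trivial. Fix $\sigma>1$, $\beta<1$ and an algorithm that is safe for spread $\sigma$. Until the final completion, all sequences consist of steerable users and have spread at most $\sigma$. We need two lemmas, proved in Appendices E and F.

**Lemma 3.** *For every $\eta>0$ and all sufficiently large $N$ and $c$, every sequence that covers a set $R$ satisfies*
$$\sum_i\Psi(x_i)\ge\sum_{i\in R}\psi(x_i)-\eta N.$$

Let $\bar x\in[0,1)^N$, and let $R$ be a set of items. A sequence *$\varepsilon$-realizes* $(\bar x,R)$ if

1. $\sum_i|x_i-\bar x_i|\le\varepsilon N$;
2. it covers all but at most $\varepsilon N$ items of $R$;
3. $\sum_i\Psi(\bar x_i)\le\sum_{i\in R}\psi(\bar x_i)+\varepsilon N$.

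The third condition says that Lemma 3 is nearly tight. The empty sequence $\varepsilon$-realizes $(0,\emptyset)$ for every $\varepsilon$.

**Lemma 4.** *Fix $0\le\lambda_0\le\lambda_1<\lambda_2<1$ with $\psi(\lambda_0)<\sigma\psi(\lambda_2)$. For every $\varepsilon'>0$ there is an $\varepsilon>0$ such that the following holds for all sufficiently large $N$ and $c$.*

*Let a sequence $\varepsilon$-realize $(\bar x,R)$. Let $H$ and $F$ be disjoint sets outside $R$, with $\bar x=\lambda_1$ on $H$, $\bar x=\lambda_0$ on $F$, and*
$$\Big|\,|H|\big(\Psi(\lambda_2)-\Psi(\lambda_1)\big)-|F|\,\psi(\lambda_0)\Big|\le\varepsilon N.$$
*Then some extension of the sequence $\varepsilon'$-realizes $(\bar x',R\cup F)$, where $\bar x'$ equals $\lambda_2$ on $H$ and $\bar x$ elsewhere.*

In words, the algorithm can be made to raise $H$ while the benchmark fills $F$.

Since $\beta<1$, we have $\xi>0$. Fix $\zeta\in(0,\xi)$, so that $1/Q(\zeta)>\beta$. Let $v_j=j\zeta/J$ for $0\le j\le J$. For $j\ge1$, let $l(j)$ be the least $l$ with $\psi(v_l)<\sigma\psi(v_j)$. Then $0\le v_{l(j)}-v_j^-\le\zeta/J$. For large $J$ we also have $l(j)<j$, because $\sigma>1$ and $\psi(\zeta)>0$.

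Given $m_0>0$, define for $j=J,J-1,\dots,1$

$$h_j=m_0+\sum_{k:\,l(k)\ge j}m_k,\qquad m_j=h_j\,\frac{\Psi(v_j)-\Psi(v_{j-1})}{\psi(v_{l(j)})}.\tag{15}$$

The sum involves only $k>j$, so the recursion is well defined. Scale $m_0$ so that $\sum_{j=0}^Jm_j=1$. For any function $V$, telescoping gives

$$\sum_{j=1}^Jh_j\big(V(v_j)-V(v_{j-1})\big)=m_0V(\zeta)+\sum_{j=1}^Jm_jV(v_{l(j)})-V(0).\tag{16}$$

Take $V=\Psi$ in (16), and use (15) and (10). This yields

$$m_0+\sum_{j=1}^Jm_jv_{l(j)}=\gamma+m_0\big(1/e-\Psi(\zeta)\big).\tag{17}$$

Next take $V=Q$. By uniform continuity on $[0,\zeta]$,
$$Q(v_j)-Q(v_{j-1})=\big(\Psi(v_j)-\Psi(v_{j-1})\big)\big(G(v_{l(j)})+o(1)\big),$$
uniformly in $j$ as $J\to\infty$. The left side of (16) is then $\sum_{j\ge1}m_jQ(v_{l(j)})+o(1)$. Hence $m_0\to1/Q(\zeta)$, and $m_0>\beta$ for large $J$.

Fix such a $J$. Partition the items into sets $F_j$ of size $\lfloor m_jN\rfloor$, for $1\le j\le J$, and a remainder $S$. For $j=1,\dots,J$ in turn, apply Lemma 4 with
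$$F=F_j,\qquad H=S\cup\bigcup_{k:\,l(k)\ge j}F_k,\qquad(\lambda_0,\lambda_1,\lambda_2)=(v_{l(j)},v_{j-1},v_j).$$
The set $F_k$ is raised in steps $1,\dots,l(k)$ and then waits until step $k$. All sets are therefore at the required levels. By (15), the size condition holds up to $O(J)$. Given a final tolerance $\varepsilon$, we choose the tolerances of the steps backwards, and then take $N$ and $c$ large.

The resulting sequence covers all but $\varepsilon N$ items outside $S$. The total load outside $S$ is at most $N(\sum_{j\ge1}m_jv_{l(j)}+\varepsilon)$. Complete the sequence on $S$. Letting $N,c\to\infty$ and then $\varepsilon\to0$, we obtain from (14) and (17) that
$$\rho_A(\beta,\sigma)\le\gamma+m_0\big(1/e-\Psi(\zeta)\big).$$
Now let $J\to\infty$ and then $\zeta\uparrow\xi$. The bound tends to $\gamma+(1/e-\Psi(\xi))/Q(\xi)$. This equals $\Gamma_\sigma(\beta)$, because either $Q(\xi)=1/\beta$ or $\xi=1$. ∎

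### D. Proof of Lemma 2

Write $f_i=f_i(T)$ and $I_i=I_i(T)$. Let $Z$ be the sum of the left side of (13) over the steerable users. Fill levels never decrease, so (13) and Lemma 1 give
$$Z\ge\sum_t\sum_i y_{ti}w_{ti}\varphi(f_i)\ge\sum_i c_io_i\varphi(f_i).$$

On the other hand, $\mathbb EZ$ is the expected sum, over steered requests, of $u$ at the level that the request finds. Unserved requests contribute $u(1)=0$. The $(k+1)$-th served steered request for $i$ finds a level of at least $k/c_i$. With $r_i=u(0)-u(I_i/c_i)$, it follows that
$$\mathbb EZ\le\mathbb E\sum_i\sum_{k<I_i}u(k/c_i)\le\mathbb E\sum_i\big(c_iU(f_i)+r_i\big).$$

Since $0\le f_i-U(f_i)\le1$ and $o_i\le1-\mathbb Eq_i$, condition (12) gives
$$\begin{aligned}(1-q_i)f_i-U(f_i)+o_i\varphi(f_i)&=(1-q_i)\big(f_i-U(f_i)\big)+o_i\varphi(f_i)-q_iU(f_i)\\&\ge ao_i-q_iU(1)-(q_i-\mathbb Eq_i)^+.\end{aligned}$$
Multiply by $c_i$, sum, and take expectations. Lemma 1 and the two bounds on $Z$ yield
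$$\mathrm{ALG}\ge a\,\mathrm{OPT}+\big(1-U(1)-a\big)\mathrm{ORG}-\mathbb E\sum_i\big(r_i+c_i(q_i-\mathbb Eq_i)^+\big).$$
The coefficient of $\mathrm{ORG}$ is nonnegative by (12) at $x=1$, and $\mathrm{ORG}\ge\beta\,\mathrm{OPT}$. It remains to bound the last term.

If $\mathbb EO_i\le c_i$, then $c_iq_i$ has standard deviation at most $\sqrt{c_i}$. Otherwise $c_i(1-\mathbb Eq_i)\le\sqrt{c_i}$ by (11). In both cases $c_i\mathbb E(q_i-\mathbb Eq_i)^+\le\sqrt{c_i}$.

For $\beta>0$, the last term is thus at most $2\sum_ic_i/\sqrt c\le2\,\mathrm{OPT}/(\beta\sqrt c)$. For $\beta=0$, all $q_i$ vanish, and a Lipschitz $u$ gives $\mathbb E\sum_ir_i=O(\mathrm{ALG}/c)$. Let $c\to\infty$. ∎

### E. Proof of Lemma 3

Let $\Delta=\sum_i\Psi(x_i)-\sum_{i\in R}\psi(x_i)$, and fix an integer $M\ge6/\eta$. Divide $[0,\infty)$ into the cells $[j/M,(j+1)/M)$, for $0\le j<M$, and the cell $[1,\infty)$.

While some $M$ items outside $R$ have loads in a common cell, append a batch that accepts each of them with probability one. Then add to $R$ the one whose load increased least. This batch covers that item.

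Let $z$ be the left end of the cell. The batch raises $\sum_i\Psi(x_i)$ by at most $\psi(z)$. The added item gained load at most $1/M$, so its value of $\psi$ is at least $\psi(z)-2/M$. The difference that defines $\Delta$ therefore grows by at most $2/M$ per batch.

At the end, fewer than $M^2$ items lie outside $R$. By Jensen's inequality and (10),
$$\mathrm{ALG}\le c\sum_i\min\{1,x_i\}\le c\,(\gamma N+\Delta+2N/M),$$
where $\Delta$ has its initial value. The instance has no organic users, and $\mathrm{OPT}\ge(c-\sqrt c)(N-M^2)$. For large $N$ and $c$, safety gives $\mathrm{ALG}\ge c(\gamma-2\eta/3)N$. Hence $\Delta\ge-\eta N$. ∎

### F. Proof of Lemma 4

**Parameters.** Write $\psi_0=\psi(\lambda_0)$ and $\psi_2=\psi(\lambda_2)$. Choose $\delta>0$ so that
$$\delta\le\varepsilon'\psi_2/16,\qquad\delta<1-\lambda_2,\qquad(1-\delta)\psi_2/\psi_0\ge1/\sigma.$$
Let $K=\lceil2/(\delta\psi_2)\rceil$. Set $\delta_K=\delta$ and $\delta_{k-1}=\psi_0\delta_k^2/4$ for $k=K,\dots,1$. Choose an integer $M$ and $\varepsilon>0$ with $2/M+5\varepsilon\le\delta_0/2$. Take $N$ and $c$ so large that Lemma 3 holds with $\eta=\varepsilon$, and that $K\le\delta_0N/2$ and $M^2\le\delta N/2$.

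**The threat.** Let the *adjusted load* $s_i$ be $\bar x_i$ plus the load that item $i$ gains during the extension. Then $\sum_i|s_i-x_i|\le\varepsilon N$ at all times. Put
$$\Phi=\sum_i\big(\Psi(s_i)-\Psi(\bar x_i)\big).$$
The new users will accept only items of $H\cup F$. Whenever they cover a set $R'\subseteq H\cup F$, we have

$$\Phi\ge\sum_{i\in R'}\psi(s_i)-5\varepsilon N.\tag{18}$$

To see this, apply Lemma 3 to the union of $R'$ and the covered part of $R$, at a cost of $\varepsilon N$. Replacing $x$ by $s$ costs $2\varepsilon N$. Including the rest of $R$ costs $\varepsilon N$, and so does condition 3 of realization.

**The extension.** Use the cells $[\lambda_1+j/M,\lambda_1+(j+1)/M)$, $j\ge0$, whose left ends are below $\lambda_2$. There are at most $M$ of them. Call the items of $F$ *decoys*. Round $k=1,\dots,K$ proceeds as follows.

1. Open all items of $H$.
2. While some $M$ open items have adjusted loads in a common cell, with left end $z$, present a batch of *weight* $\psi(z)$. It accepts each of these items with probability one, and each decoy not yet retired with probability $(1-\delta_k)\psi(z)/\psi_0$. Then close the one of the $M$ items whose load increased least.
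3. Let $W_k$ be the total weight of the round. Retire any $\lfloor(1-\delta_k)W_k/\psi_0\rfloor$ of the remaining decoys.

If the next batch would take the total weight of all rounds above $|F|\psi_0$, omit it, perform step 3, and stop. There are therefore always enough decoys. Since $\psi_2\le\psi(z)\le\psi_0$, the probabilities are valid and have spread at most $\sigma$.

The users of a round can cover the items closed in that round. Alternatively, they can cover the decoys retired at its end.

**The algorithm declines the decoys.** Let $D_k$ be the load placed on decoys in round $k$. At the end of round $k$, let $W=\sum_{j\le k}W_j$ and $L=\sum_{i\in H}(s_i-\lambda_2-\delta)^+$.

Consider one batch. A fraction $g$ sent to $H$ raises $\Phi$ by at most $g\psi(z)$. Each unit of load placed above $\lambda_2+\delta$ lowers this bound by at least $\delta/e$, because $\psi'\le-1/e$ on $(0,1)$. A fraction $d$ sent to decoys adds load at most $d\psi(z)/\psi_0$, and raises $\Phi$ by at most $(1-\delta_k)d\psi(z)$. Summing over the batches, and using $g+d\le1$, gives

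$$\Phi\le W-\delta_k\psi_0D_k-\delta L/e.\tag{19}$$

Now let $R'$ consist of the items closed in round $k$ and the decoys retired in earlier rounds. These sets are covered by different rounds, so (18) applies. The closed items contribute at least $W_k-2N/M$ to its sum. The retired decoys contribute at least $\sum_{j<k}\big((1-\delta_j)W_j-1-D_j\big)$. Since $W_j\le N$, we get

$$\Phi\ge W-\delta_0N-\sum_{1\le j<k}(\delta_jN+D_j).\tag{20}$$

We claim that $D_k\le\delta_kN$ in every round. Suppose that this holds in the earlier rounds. Since $\delta_{j-1}\le\delta_j/2$, inequalities (19) and (20) give
$$\delta_k\psi_0D_k+\delta L/e\le W-\Phi\le4\delta_{k-1}N=\psi_0\delta_k^2N,$$
which proves the claim. At the end of the extension we therefore have

$$\sum_kD_k\le2\delta N,\qquad\sum_{i\in H}(s_i-\lambda_2)^+\le\delta N+L\le4\delta N,\qquad 0\le W-\Phi\le\delta N.\tag{21}$$

**The target is reached.** Let
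$$B=|F|\psi_0-W\ge0,\qquad\Lambda=\sum_{i\in H}\big(\Psi(\lambda_2)-\Psi(s_i)\big)^+.$$
By (21) and the size condition, $\sum_{i\in H}(\Psi(\lambda_2)-\Psi(s_i))$ differs from $B$ by at most $4\delta N$. Its negative terms total at most $4\delta N$ in absolute value. Hence
$$B-4\delta N\le\Lambda\le B+8\delta N.$$

If the extension stopped early, then $B<1\le\delta N$. Otherwise all $K$ rounds were completed. Each batch has weight at least $\psi_2$, so some round had at most $N/(K\psi_2)\le\delta N/2$ batches. At its end, at most $\delta N/2$ items were closed, and fewer than $M^2$ open items were below $\lambda_2$. Loads never decrease, so $\Lambda\le\delta N$. In both cases $B\le5\delta N$ and $\Lambda\le9\delta N$.

We now check the three conditions for $(\bar x',R\cup F)$.

1. We have $\sum_{i\in H}(\lambda_2-s_i)^+\le\Lambda/\psi_2$. With (21), this gives $\sum_i|x_i-\bar x_i'|\le16\delta N/\psi_2\le\varepsilon'N$.
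2. Let every round cover its retired decoys. At most $\varepsilon N+(B+\delta W)/\psi_0+K\le8\delta N/\psi_2\le\varepsilon'N$ items of $R\cup F$ remain uncovered.
3. By the size condition, the third condition holds with error $2\varepsilon N\le\varepsilon'N$. ∎
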